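\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm{F}}}
\newcommand{\gconv}{\star_{\scriptscriptstyle G}}
\newcommand{\I}{\mathcal{I}_G}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{A short proof of the distance formula\\ for $G$-invariant diffusion maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion maps turn distances between random walks over a data set into
Euclidean distances. For data acted on by a compact matrix group~$G$, Rosen,
Cheng and Shkolnisky constructed a $G$-invariant embedding, and proved that
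its Euclidean distances are weighted $L^2$ distances between the densities of
the relative position of two independent random walks. We give a short proof
of their theorem, by showing that the coordinates of the embedding are the
Fourier coefficients of this density, up to a change of basis. The proof
consists of two changes of variables and one application of Plancherel's
formula on~$G$, and requires no spectral expansion of the transition kernel.
The corresponding theorem for the equivariant embedding follows in the same
way.
\end{abstract}

\section{Introduction}\label{sec:intro}
A standard way to study a data set $X=\{x_1,\ldots,x_N\}\subset\C^\nu$ is to
run a random walk over it, and to regard two points as close when the walks
that start from them have similar distributions. The diffusion maps of Coifman
and Lafon~\cite{CL} make this notion computable. They use the eigenvectors of
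the transition matrix to embed~$X$ in a Euclidean space, in which the distance
between two points equals a weighted $\ell^2$ distance between the two
distributions.

Often the data come with a symmetry. For instance, an image and its planar
rotations may all describe the same object. If the symmetry is given by a
compact group~$G$ of unitary matrices, it is natural to let the walk visit all
the points $Ax_i$ with $A\in G$. The resulting operator is the $G$-invariant
graph Laplacian. It was introduced for planar rotations in~\cite{LS}, and for
compact Lie groups in~\cite{HK,GGL}, where its eigenfunctions were expressed
through the irreducible unitary representations (IURs) of~$G$.

Rosen, Cheng and Shkolnisky~\cite{RCS} used these eigenfunctions to define an
equivariant embedding~$\Phi_t$ and an invariant embedding~$\Psi_t$. The
distance formula for~$\Phi_t$ \cite[Theorem~6]{RCS} parallels the classical
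one. Their main result \cite[Theorem~14]{RCS} concerns~$\Psi_t$, which is
quadratic in the eigenvectors. Start two independent walks at~$x_i$, and
suppose that after $t$ steps they are at $Ax_k$ and~$Bx_r$. If $q_i$ denotes
the density of the triple $(k,r,A^*B)$, the result states that
\begin{equation}\label{eq:intro}
  \norm{\Psi_t(i)-\Psi_t(j)}_{\ell^2}=\norm{q_i-q_j},
\end{equation}
with a weighted $L^2$ norm on the right.

The only proof of~\eqref{eq:intro} that we know of is the original one
\cite[Appendices~C.1 and~D.4]{RCS}. It starts from the completeness of the
eigenfunctions, proved in~\cite{GGL}, passes to a symmetrized operator, and
expands its kernel by Mercer's theorem. It then lifts~$q_i$ to a group average
of a tensor product of two kernels, and checks that the lift preserves
distances. Finally, it integrates the product of two Mercer series using
Schur's orthogonality relations, undoes the symmetrization, and applies
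Parseval's identity in a tensor product space.

Two other lines of work are close to ours. The first is the vector diffusion
maps of Singer and Wu~\cite{SW}. The part of~$\Psi_t$ that belongs to a single
IUR has the form of their map \cite[(4.2)]{SW}, and Fan, Gao and
Zhao~\cite{FGZ} combined the associated affinities over several IURs. The
second is the theory of second-order invariants. It is classical that the
Fourier transform of an autocorrelation is the power spectrum, a fact that
motivates one of the affinities in~\cite{FGZ}. Likewise, the second moment of
a group orbit is described by one Gram matrix for each IUR~\cite{BE}. The
factorization in our proof is a form of the power spectrum identity, and we
claim no novelty for that identity. We also mention the recent
work~\cite{VHT} on invariant embeddings, whose subject is the convergence of
graph Laplacians built from invariant kernels.

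Our contribution is a direct proof of~\eqref{eq:intro}. Instead of expanding
the transition kernel, we integrate $q_i$ against a single IUR. The integral
factors into two expectations, one for each walk, and the eigenvalue equation
evaluates both. What comes out is exactly the corresponding block
of~$\Psi_t(i)$, so that \eqref{eq:intro} is Plancherel's formula
for~$q_i-q_j$. This removes the completeness theorem, Mercer's theorem, the
tensor product lift and the double series. Apart from Haar integration and
linear algebra, we quote only Plancherel's formula for scalar functions
on~$G$. This is the Peter--Weyl theorem, on which the original proof also
rests.

Section~\ref{sec:GGL} fixes the notation and states the one lemma that we
need. Sections~\ref{sec:eqv} and~\ref{sec:inv} treat the equivariant and the
invariant embedding, respectively. Section~\ref{sec:ex} contains an example
that settles a point of indexing, and Section~\ref{sec:summary} concludes. The
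background on compact groups and the proofs are collected in the appendices.

\section{The $G$-invariant graph Laplacian}\label{sec:GGL}
We first recall the construction of~\cite{HK,GGL}. Let $G$ be a compact group
of unitary $\nu\times\nu$ matrices, with Haar probability measure~$\eta$, and
let $x_1,\ldots,x_N\in\C^\nu$ be arbitrary. Write $[N]=\{1,\ldots,N\}$, and
let the pair $(i,A)\in[N]\times G$ stand for the point~$Ax_i$. Given
$\epsilon>0$, put
\begin{equation}\label{eq:WD}
  W_{ij}(A,B)=e^{-\norm{Ax_i-Bx_j}^2/\epsilon},\qquad
  D_{ii}=\sum_{j=1}^N\int_G W_{ij}(I,C)\,d\eta(C).
\end{equation}
The weights are continuous and positive, and they satisfy
\begin{equation}\label{eq:sym}
  W_{ij}(A,B)=W_{ji}(B,A)=W_{ij}(I,A^*B).
\end{equation}

\begin{definition}
The transition densities of the random walk over $[N]\times G$ that starts
at~$(i,A)$ are
\begin{equation}\label{eq:P}
\begin{aligned}
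  P^1_{i,A}(j,B)&=\frac{W_{ij}(A,B)}{D_{ii}},\\
  P^{t+1}_{i,A}(j,B)&=\sum_{k=1}^N\int_G
     P^t_{i,A}(k,C)\,P^1_{k,C}(j,B)\,d\eta(C),\qquad t=1,2,\ldots
\end{aligned}
\end{equation}
The normalized $G$-invariant graph Laplacian is the identity minus the
integral operator with kernel~$P^1$.
\end{definition}

By~\eqref{eq:sym} and the invariance of~$\eta$, each $P^1_{i,A}$ is a
continuous probability density over $[N]\times G$. By induction, so is
each~$P^t_{i,A}$.

Let $\{U^\ell\}_{\ell\in\I}$ be a complete list of inequivalent IURs of~$G$,
of dimensions~$d_\ell$. The entrywise conjugate $\rho_\ell=\overline{U^\ell}$
is again a unitary representation. For a continuous function~$h$ on
$[N]^2\times G$, we denote by $\hat h^{(\ell)}$ the $Nd_\ell\times Nd_\ell$
matrix whose $(k,r)$ block is
\begin{equation}\label{eq:hat}
  \hat h^{\ell}_{kr}=\int_G h(k,r,R)\,\rho_\ell(R)\,d\eta(R).
\end{equation}
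The choice $h(k,r,R)=W_{kr}(I,R)$ defines the matrix~$\hat W^{(\ell)}$. It is
Hermitian, because $W_{rk}(I,R)=W_{kr}(I,R^*)$ by~\eqref{eq:sym}, and $\eta$
is invariant under $R\mapsto R^*$. Let $D^{(\ell)}$ be the block-diagonal
matrix with blocks~$D_{kk}I_{d_\ell}$. Choose a unitary~$O$ such that
\[
  (D^{(\ell)})^{-1/2}\,\hat W^{(\ell)}\,(D^{(\ell)})^{-1/2}=O\Lambda O^*,
  \qquad
  \Lambda=\operatorname{diag}(\lambda_{1,\ell},\ldots,\lambda_{Nd_\ell,\ell}),
\]
with $\Lambda$ real. Then
\begin{equation}\label{eq:V}
  V=(D^{(\ell)})^{-1/2}O
  \qquad\text{satisfies}\qquad
  (D^{(\ell)})^{-1}\hat W^{(\ell)}V=V\Lambda .
\end{equation}
The columns $v_{n,\ell}$ of~$V$ are the eigenvectors used in~\cite{RCS},
normalized as in Appendix~C.1 of that paper. We write $V_i$ for the $i$-th
block row of~$V$, which has size $d_\ell\times Nd_\ell$, and $e^i(v_{n,\ell})$
for the $n$-th column of~$V_i$. Lastly, we put
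\begin{equation}\label{eq:F}
  F(i,A)=\rho_\ell(A)\,V_i .
\end{equation}
The matrices $O$, $\Lambda$, $V$ and $F$ depend on~$\ell$, which we suppress.

The next lemma says that the entries of~$F$ are eigenfunctions of the walk.
This is known from~\cite{HK,GGL}, and we reprove it by a single substitution.

\begin{lemma}\label{lem:mean}
For all $\ell\in\I$, $(i,A)\in[N]\times G$ and $t=1,2,\ldots$,
\begin{equation}\label{eq:mean}
  \sum_{k=1}^N\int_G P^t_{i,A}(k,C)\,F(k,C)\,d\eta(C)=F(i,A)\,\Lambda^t .
\end{equation}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:mean}.

\section{$G$-equivariant diffusion maps}\label{sec:eqv}
We begin with the embedding that is linear in the eigenvectors. Its distance
formula is included for completeness, and is not used in the proof of the main
theorem.

\begin{definition}[\cite{RCS}]
The equivariant embedding of $[N]\times G$ is
\begin{equation}\label{eq:Phi}
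  \Phi_t(i,A)=\Bigl(\sqrt{d_\ell}\,\lambda_{n,\ell}^t\,
  \overline{U^\ell_{m,\cdot}(A)}\,e^i(v_{n,\ell})
  \Bigr)_{\ell\in\I,\ m\in[d_\ell],\ n\in[Nd_\ell]} .
\end{equation}
\end{definition}

In other words, $\Phi_t(i,A)$ lists the entries of the matrices
$\sqrt{d_\ell}\,F(i,A)\Lambda^t$.

\begin{theorem}[{\cite[Theorem~6]{RCS}}]\label{thm:eqv}
For all $t=1,2,\ldots$ and $(i,A),(j,B)\in[N]\times G$,
\begin{equation}\label{eq:eqv}
  \norm{\Phi_t(i,A)-\Phi_t(j,B)}_{\ell^2}^2
  =\sum_{k=1}^N\int_G\bigl(P^t_{i,A}(k,C)-P^t_{j,B}(k,C)\bigr)^2\,
   \frac{d\eta(C)}{D_{kk}} .
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:eqv}.

Lemma~\ref{lem:mean} also accounts for the name of the embedding. If
$x_j=Qx_i$ with $Q\in G$, then $P^t_{j,I}=P^t_{i,Q}$ by~\eqref{eq:WD}
and~\eqref{eq:P}, and hence
\begin{equation}\label{eq:equivariance}
  V_j\Lambda^t=\rho_\ell(Q)\,V_i\Lambda^t .
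\end{equation}

\section{$G$-invariant diffusion maps}\label{sec:inv}
Inner products between columns cancel the unitary factor
in~\eqref{eq:equivariance}. The following embedding therefore takes the same
value at any two data points on the same orbit.

\begin{definition}[\cite{RCS}]
The invariant embedding of~$X$ is
\begin{equation}\label{eq:Psi}
  \Psi_t(i)=\Bigl(\sqrt{d_\ell}\,\lambda_{n,\ell}^t\lambda_{n',\ell}^t\,
  \bigl\langle e^i(v_{n,\ell}),e^i(v_{n',\ell})\bigr\rangle
  \Bigr)_{\ell\in\I,\ n,n'\in[Nd_\ell]} ,
\end{equation}
and the invariant diffusion distance is
$E_t(i,j)=\norm{\Psi_t(i)-\Psi_t(j)}_{\ell^2}$.
\end{definition}

Thus $\Psi_t(i)$ lists the entries of the Gram matrices
$\sqrt{d_\ell}\,(V_i\Lambda^t)^*(V_i\Lambda^t)$. On the probabilistic side, we
fix~$t$ and consider the autocorrelation $q_i=P^t_{i,I}\gconv P^t_{i,I}$,
defined by
\begin{equation}\label{eq:q}
  q_i(k,r,R)=\int_G P^t_{i,I}(k,A)\,P^t_{i,I}(r,AR)\,d\eta(A).
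\end{equation}
We measure functions on $[N]^2\times G$ in the norm
\begin{equation}\label{eq:norm}
  \norm{h}_{d\eta/D\otimes D}^2
  =\sum_{k,r=1}^N\int_G|h(k,r,R)|^2\,\frac{d\eta(R)}{D_{kk}D_{rr}} .
\end{equation}
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem~14]{RCS}}]\label{thm:main}
Let $t=1,2,\ldots$ and $i,j\in[N]$.
\begin{enumerate}
\item The function $q_i=P^t_{i,I}\gconv P^t_{i,I}$ is a probability density
over $[N]^2\times G$.
\item The sequence $\Psi_t(i)$ belongs to~$\ell^2$, and
\begin{equation}\label{eq:main}
  E_t(i,j)=\norm{P^t_{i,I}\gconv P^t_{i,I}
                -P^t_{j,I}\gconv P^t_{j,I}}_{d\eta/D\otimes D}.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

The heart of the proof is an identity between finite matrices,
\begin{equation}\label{eq:key}
  V^*\hat q_i^{(\ell)}V=(V_i\Lambda^t)^*(V_i\Lambda^t),\qquad \ell\in\I .
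\end{equation}
It exhibits each block of the embedding as a Fourier coefficient of~$q_i$,
written in the basis of eigenvectors.

\begin{remark}\label{rem:range}
In the arXiv version of~\cite{RCS}, the indices $n,n'$ in~\eqref{eq:Phi}
and~\eqref{eq:Psi} are printed as running up to~$N$. The proofs there use a
complete system of eigenfunctions, which by \cite[Theorem~2]{RCS} involves all
$Nd_\ell$ eigenvectors, and we have written the range accordingly. The two
ranges agree when $G$ is abelian. Section~\ref{sec:ex} shows that in general
the full range is necessary.
\end{remark}

\begin{remark}
The embeddings are defined in~\cite{RCS} also for $t=0$, but the densities
only for $t\ge1$. If $G$ is finite, one may take $P^0_{i,A}$ to be $|G|$ times
the indicator of~$(i,A)$, and our proofs of Theorems~\ref{thm:eqv}
and~\ref{thm:main} apply unchanged. If $G$ is infinite, the walk has no
density at time zero, so the right-hand sides of~\eqref{eq:eqv}
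and~\eqref{eq:main} are not defined.
\end{remark}

\section{An example}\label{sec:ex}
We now justify the last claim of Remark~\ref{rem:range}. Let $G=SU(2)$ act on
the unit sphere of~$\C^3$ through the first two coordinates. Take $N=2$, with
$x_1=(0,0,1)^T$ and $x_2=(1,0,0)^T$, and let $U^\ell$ be the three-dimensional
IUR, whose character~$\chi$ is real.

Since $G$ fixes~$x_1$, the weights $W_{11}$, $W_{12}$ and~$W_{21}$ are
constant, and the corresponding blocks of~$\hat W^{(\ell)}$ vanish. The
remaining weight $W_{22}(I,A)=e^{(\operatorname{tr}A-2)/\epsilon}$ is a class
function. By Schur's lemma, $\hat W^\ell_{22}=cI_3$, where
\[
  3c=e^{-2/\epsilon}\sum_{m=0}^\infty\frac{1}{m!\,\epsilon^m}
     \int_G(\operatorname{tr}A)^m\chi(A)\,d\eta(A).
\]
The $m$-th integral is the multiplicity of~$U^\ell$ in $(\C^2)^{\otimes m}$.
It is non-negative, and equals~$1$ for $m=2$, so $c>0$. Hence, after ordering
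the eigenvalues, $\Lambda=\lambda J$ with $\lambda=c/D_{22}>0$ and
$J=\operatorname{diag}(1,1,1,0,0,0)$, and
\[
  (V_1\Lambda^t)^*(V_1\Lambda^t)=0,\qquad
  (V_2\Lambda^t)^*(V_2\Lambda^t)=\frac{\lambda^{2t}}{D_{22}}\,J .
\]
Keeping only $N=2$ of the six eigenvectors discards a nonzero coordinate of
$\Psi_t(1)-\Psi_t(2)$. By Theorem~\ref{thm:main}, the resulting distance is
strictly smaller than the right-hand side of~\eqref{eq:main}.

\section{Summary and future work}\label{sec:summary}
We have derived the distance formulas of~\cite{RCS} by computing the Fourier
coefficients of the relevant densities, one IUR at a time. The proofs use
nothing about the weights beyond continuity, positivity and~\eqref{eq:sym}. In
particular, the data need not lie on a manifold, and the action need not be
free.

One could next consider the relative positions of three independent walks.
Their density is a triple correlation, and it would be interesting to compare
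the resulting distance with the bispectrum affinity of~\cite{FGZ}.

\appendix
\section{Harmonic analysis over compact groups}\label{app:background}
We use two standard facts, for which we refer to \cite[Chapters~2
and~5]{Folland}. First, the Haar probability measure~$\eta$ of a compact group
is invariant under left and right translations and under inversion. Second, by
the Peter--Weyl theorem, the functions $\sqrt{d_\ell}\,U^\ell_{mn}$ form an
orthonormal basis of~$L^2(G)$. Parseval's identity for this basis is
Plancherel's formula
\begin{equation}\label{eq:plancherel}
  \int_G|f|^2\,d\eta=\sum_{\ell\in\I}d_\ell\,\fro{\hat f^\ell}^2,\qquad
  \hat f^\ell=\int_G f(A)\,\rho_\ell(A)\,d\eta(A),\qquad f\in L^2(G).
\end{equation}
Here $\fro{\cdot}$ is the Frobenius norm, which is unchanged when a matrix is
multiplied on either side by a unitary matrix. All the integrands below are
continuous functions on compact sets, so Fubini's theorem applies throughout.

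\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}
Let $t=1$ and substitute $C=AR$. By~\eqref{eq:sym} we have
$W_{ik}(A,AR)=W_{ik}(I,R)$, and therefore
\[
  \sum_{k=1}^N\int_G\frac{W_{ik}(A,C)}{D_{ii}}\,\rho_\ell(C)V_k\,d\eta(C)
  =\rho_\ell(A)\sum_{k=1}^N\frac{\hat W^\ell_{ik}V_k}{D_{ii}}
  =\rho_\ell(A)V_i\Lambda ,
\]
where the last equality is the $i$-th block row of~\eqref{eq:V}.
By~\eqref{eq:P} and the case $t=1$, integrating $F$ against $P^{t+1}_{i,A}$ is
the same as integrating $F\Lambda$ against~$P^t_{i,A}$. The lemma follows by
induction. \qed

\section{Proof of Theorem~\ref{thm:eqv}}\label{app:eqv}
Put $f_k=P^t_{i,A}(k,\cdot)-P^t_{j,B}(k,\cdot)$, and let $Z_\ell$ be the block
row $(\hat f^\ell_1,\ldots,\hat f^\ell_N)$. Lemma~\ref{lem:mean} says that
$F(i,A)\Lambda^t-F(j,B)\Lambda^t=Z_\ell V$. Since $V=(D^{(\ell)})^{-1/2}O$
with $O$ unitary, the left-hand side of~\eqref{eq:eqv} equals
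\[
  \sum_{\ell\in\I}d_\ell\,\fro{Z_\ell V}^2
  =\sum_{\ell\in\I}d_\ell\sum_{k=1}^N\frac{\fro{\hat f^\ell_k}^2}{D_{kk}}
  =\sum_{k=1}^N\int_G|f_k|^2\,\frac{d\eta}{D_{kk}} ,
\]
by~\eqref{eq:plancherel}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $p=P^t_{i,I}$. For any continuous scalar or matrix-valued
function~$\varphi$ on $[N]^2\times G$, the definition~\eqref{eq:q} and the
substitution $B=AR$ give
\begin{multline}\label{eq:law}
  \sum_{k,r=1}^N\int_G q_i(k,r,R)\,\varphi(k,r,R)\,d\eta(R)\\
  =\sum_{k,r=1}^N\int_G\int_G p(k,A)\,p(r,B)\,\varphi(k,r,A^*B)\,
   d\eta(B)\,d\eta(A).
\end{multline}
That is, $q_i$ is the density of $(k,r,A^*B)$ when $(k,A)$ and $(r,B)$ are
drawn independently from~$p$. Clearly $q_i\ge0$, and the choice $\varphi=1$
proves the first assertion.

Now take $\varphi(k,r,R)=V_k^*\rho_\ell(R)V_r$. By~\eqref{eq:hat}, the
left-hand side of~\eqref{eq:law} is $V^*\hat q_i^{(\ell)}V$. Since $\rho_\ell$
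is a unitary representation, $\varphi(k,r,A^*B)=F(k,A)^*F(r,B)$. As $p$ is
real, the right-hand side of~\eqref{eq:law} factors as $M^*M$, where
\[
  M=\sum_{k=1}^N\int_G p(k,A)\,F(k,A)\,d\eta(A)=V_i\Lambda^t
\]
by Lemma~\ref{lem:mean}. This proves~\eqref{eq:key}, so $\Psi_t(i)$ lists the
entries of the matrices $\sqrt{d_\ell}\,V^*\hat q_i^{(\ell)}V$.

Finally, $V=(D^{(\ell)})^{-1/2}O$ with $O$ unitary. Hence, for every
continuous function~$h$ on $[N]^2\times G$,
\[
  \sum_{\ell\in\I}d_\ell\,\fro{V^*\hat h^{(\ell)}V}^2
  =\sum_{\ell\in\I}d_\ell\sum_{k,r=1}^N
     \frac{\fro{\hat h^\ell_{kr}}^2}{D_{kk}D_{rr}}
  =\norm{h}_{d\eta/D\otimes D}^2 ,
\]
by~\eqref{eq:plancherel} applied to each $h(k,r,\cdot)$. Taking $h=q_i$ shows
that $\Psi_t(i)\in\ell^2$, and taking $h=q_i-q_j$ gives~\eqref{eq:main}. \qed

\end{document}
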